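# EXPONENTIAL FAMILIES FOR WHICH AIC NEEDS NO CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takeuchi's criterion TIC replaces the number of parameters $p$ in AIC by a trace, which equals $p$ when the model is correct. We ask for which models the trace equals $p$ whatever the true distribution may be. A complete answer is given for full exponential families with independent identically distributed observations. Three properties are shown to be equivalent: the trace is always $p$; TIC equals AIC on every sample; cross validation is asymptotically equal to AIC under every misspecification. They hold if and only if the model consists of $p$ coin tosses, each made or skipped according to an affine function of the earlier outcomes. In particular, they force the sufficient statistic to take finitely many values. In every other such family, the penalty of AIC is too small for some distributions and too large for others, arbitrarily near the model. A hierarchical log-linear model for a complete table has these properties exactly when it is decomposable. For a centred Gaussian graphical model, the trace is $p$ under every centred Gaussian truth exactly when the graph is chordal.

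*Keywords*

Model selection, Takeuchi's information criterion, cross validation, exponential family, decomposable model.

## 1. INTRODUCTION

Models are compared because most of them are expected to be wrong. The penalty in Akaike's criterion [1], however, is calculated as if each candidate were right. Takeuchi [15] removed this assumption, at the price of estimating a trace from the data. Shibata [11] developed the resulting criterion TIC and showed that it agrees asymptotically with cross validation in general, whereas Stone's [13] equivalence between cross validation and AIC is for a correct model.

Correctness is a condition on the unknown distribution, so the user cannot rely on it. It would be more useful to have a condition on the *model* under which Takeuchi's correction vanishes for every distribution. Such models exist. Besides saturated ones, there are models which may fit arbitrarily badly while the penalty of AIC remains correct. Our purpose is to find all of them among the full exponential families.

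The answer is stated in Section 2 and proved in Sections 3 and 4. The main part is the necessity. We assume neither discreteness nor an explicit estimate, and derive both from the single equation that the trace is $p$. Section 5 treats contingency tables, regression and Gaussian graphical models. Related work, and what remains open for curved families, is discussed in the last section.

## 2. INFORMATION CRITERIA IN AN EXPONENTIAL FAMILY

Consider $n$ independent observations with a common density $g$, and the model
$$\mathbf F=\{f(y;\theta)=\exp(\theta'T(y)-\psi(\theta)),\ \theta\in\Theta\}.$$
We make the following assumptions on the model.

A1. $\Theta\subset\mathbf R^p$ is the interior of the set on which $\psi$ is finite, and is not empty.

A2. No nonzero affine function of $T$ vanishes almost everywhere.

We may suppose that $0\in\Theta$, and take the distribution at $\theta=0$ as the dominating measure. Differences between the criteria below depend on $y$ only through $z=T(y)$, so we regard $z$ as the observation. Let $\nu$ be its law at $\theta=0$, and let the sample space $\Omega$ be the closed support of $\nu$. Write $\mu(\theta)$ and $V(\theta)$ for the mean and covariance matrix of $z$. It is standard [2] that $\mu$ is an analytic diffeomorphism of $\Theta$ onto an open set, with derivative $V$. If $\Omega$ is bounded, then $\Theta=\mathbf R^p$ and $\mu(\Theta)$ is the interior of the convex hull of $\Omega$.

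The true density is subject only to the following.

A3. Under $g$, $z$ has finite second moments, and its mean is $\mu(\theta^*)$ for some $\theta^*\in\Theta$.

At $\theta^*$ the score has covariance $I=\operatorname{Cov}_g z$, and minus the Hessian of the log density is $J=V(\theta^*)$. The penalty in the expansion of the Kullback-Leibler risk [11, Section 2] is therefore
$$t(g)=\operatorname{tr}(IJ^{-1})=\mathrm E_g\,Q_{\theta^*}(z),\qquad Q_\theta(z)=(z-\mu(\theta))'V(\theta)^{-1}(z-\mu(\theta)).\tag{2.1}$$
For observations $z^{(1)},\dots,z^{(n)}$ with log likelihood $l$ and maximum likelihood estimate $\hat\theta$, put
$$\mathrm{AIC}=-2l(\hat\theta)+2p,\qquad \mathrm{TIC}=-2l(\hat\theta)+2\operatorname{tr}(\hat I\hat J^{-1}),\qquad \mathrm{CV}=-2\sum_i\log f(z^{(i)};\hat\theta(-i)).$$
Here $\hat I$ is the sum of the outer products of the scores at $\hat\theta$, $\hat J$ is minus the Hessian of $l$ there, and $\hat\theta(-i)$ omits the $i$th observation. Thus $\operatorname{tr}(\hat I\hat J^{-1})$ is (2.1) evaluated at the empirical distribution.

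**Example 2.1**

Let the model be that $p$ binary variables are independent. Then $J$ is diagonal, and has the same diagonal as $I$, since the mean of a binary variable determines its variance. Hence $t(g)=p$ however strong the true dependence is, although $I\ne J$.

On the other hand, let the model be binomial with two trials. If the true mean is 1, then $t(g)=2\operatorname{Var}_g z$, which can be any number in $[0,2]$. So a discrete model with an explicit estimate need not have the property.

The first half of the example generalizes as follows. Let $\Omega_0$ be a single point. For $k=1,\dots,p$, choose an affine function $L_k$ of $z_1,\dots,z_{k-1}$ which takes only the values 0 and 1 on $\Omega_{k-1}$ and is not identically 0 there. We call $L_k$ a *gate*, and put
$$\Omega_k=\{(z_1,\dots,z_k):\ (z_1,\dots,z_{k-1})\in\Omega_{k-1},\ z_k\in\{0,1\},\ z_k\le L_k\}.$$
The $k$th coin is tossed if its gate is open, and otherwise $z_k=0$. This gives the probabilities
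$$\prod_{k=1}^p\pi_k^{z_k}(1-\pi_k)^{L_k-z_k},\qquad z\in\Omega_p,\quad 0<\pi_k<1.\tag{2.2}$$
The logarithm of (2.2) is affine in $z$. The coefficient of $z_k$ is $\operatorname{logit}\pi_k$ plus a function of $\pi_{k+1},\dots,\pi_p$. Hence (2.2) is the full exponential family generated by $z$ and the uniform distribution on $\Omega_p$. We call $\mathbf F$ a *gated Bernoulli family* if it becomes (2.2) after an invertible affine change of $z$.

The choice $L_k=1$ gives independent binary variables, and $L_k=1-z_1-\dots-z_{k-1}$ gives a single multinomial trial.

**Theorem 2.1**

Under A1 and A2 the following are equivalent.

(a) $t(g)=p$ for every $g$ satisfying A3.

(b) $\mathrm{TIC}=\mathrm{AIC}$ for every sample for which $\hat\theta$ exists.

(c) $\mathrm{CV}-\mathrm{AIC}$ converges to 0 in probability for every $g$ satisfying A3.

(d) $\mathbf F$ is a gated Bernoulli family.

If they fail, then for almost every $\theta\in\Theta$ and every $\varepsilon>0$ there are densities $g_-$ and $g_+$, both with $\theta^*=\theta$, such that
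$$|g_\pm/f(\cdot;\theta)-1|\le\varepsilon\qquad\text{and}\qquad t(g_-)<p<t(g_+).$$

## 3. EQUIVALENCE AMONG AIC, TIC AND CROSS VALIDATION

We first reduce (a), (b) and (c) to one condition on the model:

(E) For every $\theta\in\Theta$, the function $Q_\theta$ agrees on $\Omega$ with an affine function.

Suppose (E) holds, and let $g$ be any distribution on $\Omega$ with mean $\mu(\theta)$. Then
$$\mathrm E_g\,Q_\theta=\mathrm E_\theta\,Q_\theta=p.\tag{3.1}$$
This gives (a). It also gives (b), on taking the empirical distribution for $g$. Conversely, (b) implies (a) by the law of large numbers.

Suppose (E) fails. The symmetric matrices whose quadratic forms are affine on $\Omega$ form a linear space, and $V(\theta)^{-1}$ is analytic on the convex set $\Theta$. Hence $Q_\theta$ fails to be affine on $\Omega$ for almost every $\theta$. Fix such a $\theta$. By continuity, $Q_\theta$ is not $\nu$-almost everywhere affine. The Hahn-Banach theorem in $L^1$ gives a function $h$ with $|h|\le1$ and
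$$\mathrm E_\theta h=0,\qquad \mathrm E_\theta(hz)=0,\qquad \mathrm E_\theta(hQ_\theta)>0.$$
For $\varepsilon<1$, the densities $g_\pm=(1\pm\varepsilon h)f(\cdot;\theta)$ have mean $\mu(\theta)$, and $t(g_\pm)=p\pm\varepsilon\,\mathrm E_\theta(hQ_\theta)$. Thus (a), (b) and (E) are equivalent, and the last assertion of the theorem holds whenever they fail.

For (c) we use the expansion of Stone [13] and Shibata [11], which here needs only A3. Let $\bar z$ be the sample mean and $e_i=z^{(i)}-\bar z$. Let $\theta_i(s)$ have mean $\bar z-se_i$, so that $\theta_i(0)=\hat\theta$ and $\theta_i(1/(n-1))=\hat\theta(-i)$. Then
$$\frac{d}{ds}\log f(z^{(i)};\theta_i(s))=-(1+s)\,e_i'V(\theta_i(s))^{-1}e_i .$$
Since $\max_i|e_i|/n\to0$ a.s., these paths exist for large $n$ and converge uniformly to $\theta^*$. Integrating over $s$ and summing over $i$, we have
$$\mathrm{CV}-\mathrm{AIC}\to2(t(g)-p)\quad\text{a.s.}$$
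Hence (c) is equivalent to (a).

Next we show that (d) implies (b). The gradient of $l$ vanishes at the estimate, so the trace is invariant under reparametrization and may be computed in terms of $\pi$. The logarithm of (2.2) has a diagonal Hessian. The pair $(z_k,L_k-z_k)$ is $(1,0)$, $(0,1)$ or $(0,0)$, so that
$$\left(\frac{z_k}{\pi_k}-\frac{L_k-z_k}{1-\pi_k}\right)^2=\frac{z_k}{\pi_k^2}+\frac{L_k-z_k}{(1-\pi_k)^2}.\tag{3.2}$$
Therefore $\hat J$ is the diagonal part of $\hat I$, and $\operatorname{tr}(\hat I\hat J^{-1})=p$.

It remains to show that (E) implies (d).

## 4. DETERMINATION OF THE FAMILY

We assume (E) throughout this section. The proof has four parts. We show that $\Omega$ is finite, and that each facet of its convex hull leaves all the other points on one parallel hyperplane. Next, an invariant of the likelihood equation carries the estimate from a facet to the interior, which yields a closed form. Finally the gates are read off from that form.

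### 4.1. Finiteness of the sample space

**Lemma 4.1**

The set $\Omega$ is finite, and lies on an ellipsoid.

*Proof.* Change coordinates so that $\mu(0)=0$ and $V(0)$ is the identity. By (E), $|x|^2$ is affine on $\Omega$, so $\Omega$ lies on a sphere. Put $D=\max_{x\in\Omega}|x|$.

Fix $z\in\Omega$. For $0<\varepsilon\le1$ let $g_\varepsilon=(1-\varepsilon)\delta_z+\varepsilon\nu$. Its mean $(1-\varepsilon)z$ is interior to the convex hull, and so equals $\mu(\theta_\varepsilon)$ for some $\theta_\varepsilon$, with $\theta_1=0$. The covariance of $g_\varepsilon$ is at least $\varepsilon$ times the identity. Hence (3.1) gives
$$\operatorname{tr}V(\theta_\varepsilon)^{-1}\le p/\varepsilon .$$
Since $d\theta_\varepsilon/d\varepsilon=-V(\theta_\varepsilon)^{-1}z$, we have $|\theta_\varepsilon|\le pD\log(1/\varepsilon)$ and
$$\frac d{d\varepsilon}\log f(z;\theta_\varepsilon)=-\varepsilon\,z'V(\theta_\varepsilon)^{-1}z\ge-pD^2 .$$
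As $f(z;\theta_1)=1$, it follows that $\log f(z;\theta_\varepsilon)\le pD^2$.

The function $x\mapsto|x-z|^2$ is also affine on $\Omega$. Its expectation under $\theta_\varepsilon$ is therefore the same as under $g_\varepsilon$, namely $\varepsilon(p+|z|^2)$. By Markov's inequality, the ball around $z$ of radius $r_\varepsilon=\{2\varepsilon(p+D^2)\}^{1/2}$ has probability at least $1/2$ under $\theta_\varepsilon$. On this ball the density is at most $\exp(pD^2+r_\varepsilon|\theta_\varepsilon|)$, and $r_\varepsilon|\theta_\varepsilon|\to0$. Letting $\varepsilon\to0$, we obtain
$$\nu\{z\}\ge\tfrac12e^{-pD^2}.$$
This holds for every $z\in\Omega$, so $\Omega$ is finite. ∎

### 4.2. Facets

We now call the points of $\Omega$ *cells* and index them by $i,j,k$. Put $d=p+1$. Let $a_i\in\mathbf R^d$ be the point $i$ with a coordinate 1 added, and let $w_i$ be its mass under $\nu$. Let $R$ be the space of affine functions on $\Omega$, which we also regard as linear functionals on $\mathbf R^d$. The positive multiples of the distributions in $\mathbf F$ are the tables in
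$$M=\{(w_ie^{r_i})_{i\in\Omega}:\ r\in R\}.$$
For a table $u$ and $S\subset\Omega$, write $u(S)=\sum_{i\in S}u_i$. For $m\in M$, put
$$W=\sum_im_ia_ia_i',\qquad K_i=a_i'W^{-1}a_i .$$
If $m$ corresponds to $\theta$, then $K=(1+Q_\theta)/m(\Omega)$. So (E) says that $K\in R$ for every $m\in M$.

The map $m\mapsto x=\sum m_ia_i$ is an analytic diffeomorphism of $M$ onto the interior $C$ of the cone generated by the $a_i$. Denote its inverse by $m(x)$. The fitted table for a positive table $u$ is $m(\sum u_ia_i)$, which we also write as $m(u)$. Let $\partial_j$ be the derivative in the direction $a_j$, or equivalently with respect to $u_j$. Then
$$\partial_j\log m_i=a_i'W^{-1}a_j .\tag{4.1}$$

A *facet* is the set $\Phi$ of cells on a facet of this cone. Its *form* is the nonnegative $\ell\in R$ which vanishes exactly on $\Phi$ and whose least positive value on $\Omega$ is 1. When $d=1$ there is one cell, and the facet is empty. The facet forms span $R$. Restricting $M$ to a nonempty facet gives a family of the same kind in dimension $d-1$, whose objects we mark by $\Phi$.

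**Lemma 4.2**

(i) Every facet form takes only the values 0 and 1 on $\Omega$.

(ii) The family on every nonempty facet satisfies (E).

(iii) If $j,k\notin\Phi$, then $a_k-a_j$ is an integer combination of the $a_i$, $i\in\Phi$.

*Proof.* Use $\ell$ as the last coordinate in $\mathbf R^d$. Fix $m\in M$, and replace $m_i$ by $m_i\delta^{\ell_i}$, which stays in $M$. Let $\omega$ be the sum of the original $m_i$ over the cells with $\ell_i=1$. As $\delta\to0$,
$$W=\begin{bmatrix}W_\Phi+O(\delta)&O(\delta)\\O(\delta)&\delta(\omega+o(1))\end{bmatrix},\qquad W^{-1}=\begin{bmatrix}W_\Phi^{-1}+O(\delta)&O(1)\\O(1)&(1+o(1))/(\delta\omega)\end{bmatrix}.$$
Thus $\delta K\to\ell^2/\omega$, so that $\ell^2\in R$. Since $\ell^2$ vanishes on $\Phi$, it is a multiple of $\ell$, and (i) follows. On $\Phi$ the vector $K$ converges to $K^\Phi$, which gives (ii).

For (iii), let $\Lambda$ be the set of $x\in\mathbf R^d$ at which all facet forms are integers. By (i) it contains every $a_i$. We show by induction on $d$ that the $a_i$ generate $\Lambda$; the case $d=1$ is clear. Each facet of $\Phi$ is the intersection of $\Phi$ with another facet of $\Omega$. By (i), its form is the restriction of the form of that other facet. Now let $x\in\Lambda$ and $j\notin\Phi$. The point $x-\ell(x)a_j$ lies in $\Lambda$ and in the span of $\Phi$, and hence in $\Lambda_\Phi$. By induction it is an integer combination of the $a_i$, $i\in\Phi$. This completes the induction, and $x=a_k$ gives (iii). ∎

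### 4.3. The estimate in closed form

The key to the next lemma is that (E) provides a conserved quantity for each cell. Put $G=\det W$, and write $K_i=\beta'a_i$. From (4.1),
$$\partial_j\log G=\sum_im_iK_i\,a_i'W^{-1}a_j=\beta'WW^{-1}a_j=K_j=\partial_j\log m_j .\tag{4.2}$$
In other words, $G/m_j$ does not change when observations are added to the cell $j$.

**Lemma 4.3**

The fitted table $m(x)$ is a rational function of $x$.

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Fix $j$, and choose a facet $\Phi$ not containing $j$. Take its form $\ell$ as the last coordinate, which changes $G$ only by a constant factor. Let $x^\circ$ lie in the relative interior of the cone of $\Phi$, and put $x=x^\circ+sa_j\in C$ for $s>0$.

By Lemma 4.2(i),
$$\sum_{k\notin\Phi}m_k(x)=\ell(x)=s.$$
Hence $\sum_{i\in\Phi}m_i(x)a_i=x^\circ+O(s)$. The restriction of $m(x)$ to $\Phi$ belongs to $M_\Phi$, and so converges to $m^\Phi(x^\circ)$ as $s\to0$. The last diagonal element of $W$ is $s$, and the other elements of its last row are $O(s)$. Therefore
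$$G/s\to\det W_\Phi(m^\Phi(x^\circ)).$$
By Lemma 4.2(iii), for $k\notin\Phi$ the ratio $m_k/m_j$ is a constant times a Laurent monomial in $(m_i)_{i\in\Phi}$. Call this function $\rho_k$. Then $s/m_j=\sum_{k\notin\Phi}\rho_k$.

By (4.2), $G/m_j$ does not depend on $s$, and so equals its limit:
$$\frac{G(x)}{m_j(x)}=\det W_\Phi(m^\Phi(x^\circ))\sum_{k\notin\Phi}\rho_k(m^\Phi(x^\circ)),\qquad x^\circ=x-\ell(x)a_j .$$
The right hand side is rational in $x$, by Lemma 4.2(ii) and the induction hypothesis. The identity holds on a nonempty open subset of $C$. By analyticity, $G/m_j$ is a rational function on all of $C$.

This is true for every $j$, so all the ratios $m_i/m_j$ are rational. Since $\sum m_i$ is linear in $x$, each $m_i$ is rational. ∎

**Lemma 4.4**

There are integers $c_S$, indexed by nonempty sets $S\subset\Omega$ with indicator $1_S\in R$, such that
$$m_i(u)=\prod_{S\ni i}u(S)^{c_S}.\tag{4.3}$$
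Moreover, $\mathbf F$ contains the uniform distribution on $\Omega$.

*Proof.* The first step is the argument behind the Horn uniformization of Kapranov [8] and Huh [7]. The $m_i(u)$ are homogeneous rational functions, so their irreducible factors are homogeneous. Let $P$ be one of these factors, and let $h_i$ be its order in $m_i$. By (4.1), $\partial_j\log m_i$ is symmetric in $i$ and $j$. Comparing poles, we see that $P$ divides $h_i\partial_jP-h_j\partial_iP$. This polynomial has lower degree than $P$, and so is zero. Thus $P$ is a polynomial in $h'u$. Being homogeneous and irreducible, it is a multiple of $h'u$. Therefore
$$m_i(u)=\lambda_i\prod_h(h'u)^{h_i},$$
where the $\lambda_i$ are constants and $h$ runs over pairwise nonproportional integer vectors.

We now use (E) again. Since $K\in R$, we have $\sum u_iK_i=\sum m_iK_i=d$. By (4.1) this reads
$$\sum_h\frac{\sum_ih_i^2u_i}{h'u}=d .$$
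The denominators define distinct hyperplanes, so each numerator is a multiple of its denominator. Hence the nonzero elements of $h$ are all equal, that is, $h=c_S1_S$ for some $S$. Translating $u$ by a vector orthogonal to $R$ leaves $m(u)$ unchanged, and so preserves its zeros and poles. Thus $1_S\in R$.

We have proved (4.3) up to a constant factor for each $i$. Let $u$ tend to the unit mass at $i$. The product in (4.3) tends to 1. So does $m_i(u)$, because $i$ is an extreme point of the convex hull by Lemma 4.1. Hence the factor is 1.

Finally, for $u\equiv1$, (4.3) gives $\log m=\sum_S(c_S\log|S|)1_S\in R$. Therefore $\log w\in R$, and $M$ contains the constant tables. ∎

### 4.4. Construction of the gates

Choose a basis of the lattice generated by the $a_i$, so that the $a_i$ generate $\mathbf Z^d$. By Lemma 4.4, $M$ consists of the tables $m_i=\tau^{a_i}$ with $\tau\in(0,\infty)^d$. For $B\subset\Omega$ put
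$$Z_B=\sum_{i\in B}\tau^{a_i}.$$
We work in the ring of real Laurent polynomials in $\tau$. It has unique factorization, and its units are the monomials. For an element $q$, let $\dim q$ be the dimension of the convex hull of its exponents. For an integer valued $r\in R$, let the *$r$-width* of $q$ be the maximum minus the minimum of $r$ over these exponents. Widths add under multiplication, and a divisor of $q$ has dimension at most $\dim q$.

We construct $0$-$1$ valued functions $\zeta_1,\zeta_2,\dots$ in $R$ one at a time. Let $R_k$ be the span of $1,\zeta_1,\dots,\zeta_k$. The induction hypothesis is the following.

(H$_k$) The range of $(\zeta_1,\dots,\zeta_k)$ is a set $\Omega_k$ defined by gates. For every $m\in M$, the logarithm of the marginal table $\bar m$ on $\Omega_k$ belongs to $R_k$.

This is trivial for $k=0$. Assume (H$_k$), and identify each point of $\Omega_k$ with its fibre $B\subset\Omega$, so that $\bar m_B=Z_B$.

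If all fibres are single cells, then $R=R_k$ and $k=p$. In this case $\mathbf F$ is the family (2.2) in the coordinates $\zeta$, and we are done. Otherwise some $Z_B$ is not a monomial. Among all irreducible factors of all the $Z_B$, choose one, $q$, of *largest dimension*.

*The gate.* An irreducible element has positive width for some facet form, while each $Z_B$ has width at most 1 for every facet form. Hence no $Z_B$ has a repeated factor. Put $L(B)=1$ if $q$ divides $Z_B$, and $L(B)=0$ otherwise.

Let $v$ be an integer vector on $\Omega_k$ orthogonal to $R_k$. By (H$_k$), $\prod_BZ_B^{v_B}=1$. Taking the order of $q$ gives $\sum_B v_BL(B)=0$. Such vectors span the orthogonal complement of $R_k$, so $L\in R_k$.

*Conditional probabilities.* For $1_S\in R$ put $P_S(B)=Z_{S\cap B}/Z_B$. This is the derivative of $\log Z_B$ when $m$ is tilted in the direction $1_S$. Hence $P_S\in R_k$ for each $\tau$.

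If $1_S$ is constant on $B$, then $P_S(B)$ is 0 or 1. Otherwise $Z_B$ has $1_S$-width 1. Exactly one irreducible factor $\tilde q$ of $Z_B$ then has positive $1_S$-width, and
$$P_S(B)=\tilde q_S/\tilde q .\tag{4.4}$$
Here $\tilde q_S$ is the sum of the terms of $\tilde q$ on which $1_S$ is largest. The same formula holds in every fibre whose polynomial is divisible by $\tilde q$.

Since $\dim\tilde q_S<\dim\tilde q\le\dim q$, the polynomial $q$ cannot divide $\tilde q_S$. Writing $\operatorname{ord}$ for the order of $q$ in a rational function, we conclude that
$$\operatorname{ord}P_S(B)\in\{0,-1\}\quad\text{whenever }P_S(B)\ne0.\tag{4.5}$$
The value $-1$ occurs exactly when $L(B)=1$ and $q$ has $1_S$-width 1.

*The coin.* Taking $u=m$ in (4.3) gives $m_i=\prod_{S\ni i}m(S)^{c_S}$ for $m\in M$. The marginal table has an expression of the same form. Indeed, by (H$_k$) it is $m(\Omega)$ times a distribution (2.2) on $\Omega_k$, whose parameters are
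$$\pi_\kappa=\frac{m(\zeta_\kappa=1)}{m(L_\kappa=1)},\qquad 1-\pi_\kappa=\frac{m(L_\kappa-\zeta_\kappa=1)}{m(L_\kappa=1)}.$$
Dividing the two expressions, we obtain integers $e_S$ such that, for $i\in B$,
$$\frac{\tau^{a_i}}{Z_B}=\prod_{S\ni i}m(S)^{e_S},\qquad m(S)=\sum_{B'}\bar m_{B'}P_S(B').\tag{4.6}$$

Since $P_S\in R_k$, the total $m(S)$ is a nonzero linear form in
$$\xi=(m(\Omega),m(\zeta_1=1),\dots,m(\zeta_k=1)),$$
with coefficients rational in $\tau$. Multiplying $m$ by $e^r$, $r\in R_k$, leaves all conditional probabilities unchanged and moves $\xi$ over an open set. Hence (4.6) is an identity of rational functions in independent variables $\tau$ and $\xi$. Its left hand side does not involve $\xi$.

Put $S$ and $S'$ in the same class if $P_S=\rho P_{S'}$ for a rational function $\rho$ of $\tau$ which does not depend on the fibre. Linear forms from different classes are distinct primes in the ring of polynomials in $\xi$. So in each class the exponents appearing in (4.6) sum to zero. The right hand side of (4.6) is therefore a product of integer powers of such ratios $\rho$.

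Choose $B$ with $L(B)=1$. The left hand side of (4.6) has order $-1$, so one of the ratios has nonzero order. Exchanging $S$ and $S'$ if necessary, we have $P_S=\rho P_{S'}$ with $\operatorname{ord}\rho<0$. By (4.5), $\operatorname{ord}P_S=-1$ in *every* fibre in which $P_S\ne0$. There is at least one such fibre, so $q$ has $1_S$-width 1. By (4.4),
$$P_S(B)=L(B)\,\pi\quad\text{for all }B,\qquad\text{where }\pi=q_S/q\in(0,1).$$

Put $\zeta_{k+1}=1_S$ and $L_{k+1}=L$. The range of $(\zeta_1,\dots,\zeta_{k+1})$ is obtained from $\Omega_k$ by the gate $L$. The new marginal table is
$$\bar m_B\,\pi^{\zeta_{k+1}}(1-\pi)^{L-\zeta_{k+1}},$$
whose logarithm belongs to $R_{k+1}$. Thus (H$_{k+1}$) holds.

Each step raises the dimension of $R_k$ by one, so the construction ends, and it ends with (d). This completes the proof of Theorem 2.1. ∎

## 5. SELECTION OF PARTICULAR MODELS

The proof gives a convenient test. A *face* is the zero set of a nonnegative function in $R$. Every proper nonempty face is reached by taking facets repeatedly. By Lemma 4.2(ii), the faces of a gated Bernoulli family again carry gated Bernoulli families.

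Suppose that such a face has dimension $s$ and contains $s+2$ cells, so that its cells satisfy only one affine relation. Each toss adds as many cells as there are points at which its gate is open. Hence one gate is open at two points, and every other gate at one point. These two points and their two copies form a parallelogram. We obtain the following necessary condition for (a)–(d).

(N) If the cells of a face satisfy exactly one affine relation, that relation involves exactly four cells.

### 5.1. Contingency tables

Consider a hierarchical log-linear model for a complete table, with all main effects included and at least two levels for each variable. The model is *decomposable* if its generating class is the set of cliques of a chordal graph [9].

**Corollary 5.1**

Such a model has properties (a)–(c) if and only if it is decomposable.

*Proof.* In a decomposable model the variables can be ordered so that each depends only on its earlier neighbours, these neighbours form a complete set, and the conditional distributions vary freely [9]. For each variable and each configuration of its earlier neighbours, toss a coin for each level but the last. The gate is open if that configuration occurs and no previous level has been chosen. The indicator of the configuration is affine in the earlier tosses, because the neighbours are contained in the set formed by the latest of them and its own earlier neighbours. Hence (d) holds.

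If the model is not decomposable, there are two cases.

In the first case, some set of $k\ge3$ variables lies in no generator although all its proper subsets do. Restrict these variables to two levels and fix all the others. This defines a face, on which the model is that of no $k$-factor interaction. Its only relation involves all $2^k\ge8$ cells, contrary to (N).

In the second case, the generators are the cliques of a graph with a chordless cycle of length $c\ge4$. Restrict the variables on the cycle to the levels 0 and 1, and fix the others. Require further that the first $c-2$ variables on the cycle be equal. This is again a face, since the indicator that two adjacent variables differ belongs to $R$. On it we have the $2\times2\times2$ model of no three-factor interaction, which violates (N). ∎

**Example 5.1**

For this last model $p=6$, and
$$K_i=m_i^{-1}-m_i^{-2}\Big/\sum_jm_j^{-1},\qquad \operatorname{tr}(\hat I\hat J^{-1})=\sum_iu_iK_i-1.$$
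List the four cells of even parity first. The two tables
$$(5,5,5,5;\,1,1,7,7)\qquad\text{and}\qquad(2,2,2,2;\,4,4,10,10)$$
have the same fitted table $(4,4,4,4;\,2,2,8,8)$. Their traces are $47/8$ and $25/4$, on opposite sides of $p$.

### 5.2. Regression models

The theorem also applies to observations which are not identically distributed. Let the response have density $\exp\{x'\beta\,y-b(x'\beta)\}$ in a nondegenerate natural exponential family. Here $x$ is one of $N$ distinct design points, which span the space of $\beta$ and have first coordinate 1.

**Corollary 5.2**

TIC equals AIC for every sample in which all design points occur and $\hat\beta$ exists if and only if the response takes two values and the design points are linearly independent.

*Proof.* Give the design points free multinomial probabilities. The joint model is a full exponential family, whose statistic consists of $xy$ and $N-1$ indicators of design points. Its likelihood factorizes, so its trace is $N-1$ plus the trace for the regression. The property in question is therefore (b) for the joint model.

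Suppose it holds. The cells with a given design point form a face of dimension one, which must have two cells. So the response is binary. A minimal dependent set of design points would have at least three members. It would give a face whose only relation involves at least six cells, contrary to (N).

Conversely, a binary response with independent design points makes the joint model a saturated multinomial. ∎

### 5.3. Gaussian graphical models

By Lemma 4.1, no full exponential family with a continuous sufficient statistic has property (a). For Gaussian graphical models the property can survive if only the graph is in doubt. Consider the model $N(0,\Sigma)$ in which the off-diagonal elements of $\Sigma^{-1}$ vanish outside the edges of a given graph. Here $p$ is the number of vertices plus the number of edges.

**Theorem 5.1**

We have $t(g)=p$ for every nonsingular centred Gaussian $g$ if and only if the graph is chordal.

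*Proof.* For a chordal graph, the likelihood is a product of regressions of each variable on its earlier neighbours, with separate parameters [9]. In these parameters $J$ is block diagonal. Under any centred Gaussian $g$, each regression is correctly specified for the variables which it involves. So the diagonal blocks of $I$ and $J$ agree, and $t(g)=p$.

Conversely, suppose that $t(g)=p$ for all such $g$, and that $1,2,\dots,c$ is a chordless cycle with $c\ge4$. The statistic $T$ consists of the products $y_ay_b$ with $a=b$ or with $\{a,b\}$ an edge. Take any $\Sigma^*$ in the model, and let $g$ have the covariance matrix $\Sigma$ obtained by adding a small $\eta$ to the elements $(1,3)$ and $(3,1)$. This leaves the mean of $T$, and hence $\theta^*$, unchanged. From
$$\operatorname{Cov}(y_ay_b,\,y_{a'}y_{b'})=\Sigma_{aa'}\Sigma_{bb'}+\Sigma_{ab'}\Sigma_{ba'},$$
we see that $t(g)$ is a quadratic polynomial in $\eta$. The coefficient of $\eta^2$ is $4(V^{-1})_{11,33}$, which must therefore vanish.

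Let $\varphi=\log\det\Sigma^*$, regarded as a function of the mean of $T$. Up to a constant, $-\varphi/2$ is the convex conjugate of $\psi$, whose Hessian is $V^{-1}$. Thus
$$\frac{\partial^2\varphi}{\partial\Sigma_{11}\,\partial\Sigma_{33}}=0\quad\text{identically.}\tag{5.1}$$

Set the covariances on all edges outside the cycle to zero. The fitted distribution is then the fit on the cycle, with all other variables independent. By scaling,
$$\varphi=\sum_a\log\Sigma_{aa}+\varphi_0(\rho),$$
where $\rho=(\rho_e)$ are the correlations on the edges of the cycle, and $\varphi_0$ is analytic near 0. With the edge covariances fixed, the mixed derivative with respect to $\log\Sigma_{11}$ and $\log\Sigma_{33}$ multiplies each monomial in $\rho$ by a constant. For the monomial $\prod_e\rho_e$ this constant is 1. By (5.1), that monomial does not occur in $\varphi_0$.

Now fix an edge $e$ of the cycle and take unit variances. The derivative $\partial\varphi_0/\partial\rho_e$ is twice the element $e$ of $\Sigma^{*-1}$. It vanishes when $\rho_e=\prod_{e'\ne e}\rho_{e'}$, because the fit is then the Markov chain along the remaining edges. Hence
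$$\frac{\partial\varphi_0}{\partial\rho_e}=\Big(\rho_e-\prod_{e'\ne e}\rho_{e'}\Big)U(\rho)$$
with $U$ analytic near 0. When the other correlations are zero, $\varphi_0=\log(1-\rho_e^2)$, so $U(0)=-2$. The coefficient of $\prod_e\rho_e$ in $\varphi_0$ is therefore 2, which is a contradiction. ∎

## 6. COMPARISON WITH EARLIER RESULTS

The equality $t(g)=p$ is usually obtained from the information matrix equality $I=J$ for a correct model [11, 13, 15]. White [16] tests that matrix equality. Presnell and Boos [10] test for misspecification by comparing the cross validated and the maximized log likelihood, which asymptotically compares $t(g)$ with $p$. Theorem 2.1 identifies the full exponential families in which this last comparison has nothing to detect. I have found no earlier classification of the models with $t(g)=p$ for all $g$.

The objects which appear in the answer are known in other contexts. Gated Bernoulli families are log-linear staged tree models in the sense of Smith and Anderson [12]; see also Davies et al. [4]. Their convex hulls are Nakajima polytopes [3] with $0$-$1$ gates. The property in Lemma 4.2(i) characterizes compressed polytopes, and the lattice argument for Lemma 4.2(iii) belongs to that theory [14]. The condition (H$_k$) says that $(\zeta_1,\dots,\zeta_k)$ is a cut in the sense of Barndorff-Nielsen [2].

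Geiger, Meek and Sturmfels [6] proved that a discrete graphical model has a rational maximum likelihood estimate only if it is decomposable. The general form of rational estimates is due to Huh [7] and to Duarte, Marigliano and Sturmfels [5]. These works take a finite sample space and a rational estimate as their starting point. Here both are consequences of the trace equation, by Lemmas 4.1 and 4.3. Example 2.1 shows that the two together are not sufficient.

The restriction to full exponential families in Theorem 2.1 cannot be dropped. For a mixture of known densities with unknown weights, the density is linear in the parameter, so $\hat I=\hat J$ on any sample space. Also, the argument based on (3.2) does not use that the gates are affine. It therefore gives TIC = AIC for every discrete Bayesian network with fully observed variables and unrestricted conditional probabilities, whenever the estimate is interior. A classification of all curved families with $t(g)=p$ would have to contain both kinds of example, and is not attempted here.
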